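\documentclass[a4paper]{article}
\usepackage{latexsym, amsmath, amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Assum}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MC}{\mathcal{M}(\mathcal{C})}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1 -}}
\begin{document}
\title{The sample size needed to resolve all quantities at once in multivariate co-exchangeable finite populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-10mm}

\begin{quote}
\begin{center}\large\textbf{ABSTRACT}\end{center}
When a single exchangeable population is sampled, a sample which is large enough for the hardest linear combination of the population means is large enough for all of them. With several co-exchangeable groups this fails, because each combination has its own best allocation. We determine by how much it can fail. A single design which resolves a given proportion of the variance of every combination needs fewer than $\pi/2$ times as many individuals as the hardest combination needs under a design tailored to it, whatever the numbers of groups, variables and individuals. For finite populations we find exactly which pairs of sampling fractions can occur. The boundary is an explicit curve. Its slope at the origin is the constant of the positive semidefinite Grothendieck inequality, and the finite population correction to this constant is exponentially small. When the covariance matrices are separable, with the same ratio of mean to residual variance in each group, we obtain the exact boundary for every given set of underlying canonical variable resolutions. The results extend to designs tailored to any fixed number of combinations.
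\end{quote}
\textit{Some key words}: Bayes linear methods; canonical resolutions; co-exchangeability; finite population correction; Grothendieck inequality; optimal allocation; separable covariance.

\section{Introduction}

A survey must often be planned before it is known which questions will be asked of it. The planner then needs one design which is adequate for all questions, and would like to know what this costs. In this paper we consider individuals who fall into groups, and we compare two sample sizes. The first is enough to reduce the variance of any linear combination of the group means by a given proportion, provided that we are told the combination before we allocate the sample. The second is enough to do so for every combination with the same allocation.

For one second-order exchangeable population the two coincide. The canonical directions do not depend upon the sample size (Goldstein and Wooff, 1998) or the population size (Shaw and Goldstein, 2012), and we need only attend to the last of them. Shaw and Goldstein (1999, 2017) study co-exchangeable groups with separable covariance matrices, the later paper allowing finite populations. They split the adjustment into a variable problem, which is free of the design, and a set of group problems, whose canonical directions move with the allocation. As they remark, this makes allocations hard to compare. It also means that a design which serves one quantity may neglect another, so that the two sample sizes separate. We ask how far apart they can be.

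Allocation for a single quantity goes back to Neyman (1934) and, with prior information, to Ericson (1965). Bethel (1989) computes the cheapest allocation meeting a list of precision requirements; see Tam (2026) for a recent development. In regression design our two problems correspond to least favourable $c$-optimality and to $E$-optimality, which Dette and Studden (1993) relate through the in-ball radii of a sequence of generalised Elfving sets. Theorem \ref{th:rep} below is a counterpart of that sequence for Bayes linear sampling of finite populations. We have not found the size of the gap between the two problems treated in the sampling literature.

For infinite populations the gap turns out to be governed by known constants. The positive semidefinite Grothendieck inequality has the sharp constant $2/\pi$ (Grothendieck, 1953; Rietz, 1974; Nesterov, 1998). Bri\"et et al.\ (2010) treat its rank $k$ version, and Khot and Naor (2013) find the sharp constant when signs are replaced by any finite set of vectors. These inequalities are homogeneous. The finite problem is not, since a group may be exhausted, and its answer is a curve which has the known constant as its slope at zero. Finding these curves, and showing that they are exact, is our main contribution. Our lower bounds use Gaussian randomisation, as in the classical proofs (Pisier, 2012, Section 5), followed by a convexity step of the kind used by d'Aspremont et al.\ (2014) for sparse principal components. Our extremal models adapt Grothendieck's example on the sphere; see Alon and Naor (2006).

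Section \ref{sec:model} sets out the model and the design problem. In Section \ref{sec:rep} we express all of the sample sizes as maxima of one concave function. Section \ref{sec:inf} treats infinite populations, and Section \ref{sec:fin} contains the main results, Theorems \ref{th:sep} and \ref{th:gen}, for finite populations. We illustrate both cases with the examination example of Shaw and Goldstein (2017). Proofs are collected in the appendix.

\section{Bayes linear design for multivariate co-exchangeable structures \label{sec:model}}
\subsection{The model}

There are $g_0$ groups, and the $g$th has $m_g$ members. We allow $m_g=\infty$, with $1/\infty=0$. Let $\mathcal{C}_{gi}$ be the $v_0\times1$ vector of measurements on member $i$ of group $g$. We write $X\succeq Y$ when $X-Y$ is positive semidefinite, and $y_+=\max(y,0)$.

\begin{Assum}\label{as:one}
The groups are second-order exchangeable and co-exchangeable (Goldstein, 1986). Thus $E(\mathcal{C}_{gi})$ does not depend upon $i$ and
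\[
Var(\mathcal{C}_{gi})=C_{gg}+R_g,\qquad Cov(\mathcal{C}_{gi},\mathcal{C}_{hj})=C_{gh}\quad\mbox{for }(g,i)\neq(h,j).
\]
The block matrix $\Omega=(C_{gh})$ and the residual variance matrices $R_g$ are positive definite.
\end{Assum}

Let $\MC$ be the $g_0v_0\times 1$ vector of population means, defined as mean square limits for infinite groups. A design $n=(n_1,\ldots,n_{g_0})$ samples $n_g$ individuals from group $g$. The vector of sample means, $\overline{\mathcal{C}}$, is Bayes linear sufficient for $\MC$, since deviations from the sample means are uncorrelated with both vectors. Direct calculation gives
\begin{align*}
S&=Var(\MC)=Cov(\MC,\overline{\mathcal{C}})=\Omega+\oplus_g\, m_g^{-1}R_g,\\
V(w,n)&=Var(w^T\overline{\mathcal{C}})=w^T\Omega w+\sum_g n_g^{-1}w_g^TR_gw_g,
\end{align*}
where $w_g$ is the part of $w$ belonging to group $g$. Unsampled groups are handled by the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The resolution of $h^T\MC$ is the proportion of its variance removed by the best linear fit to the data (Goldstein and Wooff, 2007), namely
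\begin{equation}\label{eq:res}
Res_n(h)=\max_w\{2w^TSh-V(w,n)\}/h^TSh,\qquad h\neq0.
\end{equation}
Its minimum over $h$ is the smallest canonical resolution of the design. Our most detailed results use the following further structure.

\begin{Assum}\label{as:two}
The covariance matrices are separable: $C_{gh}=\alpha_{gh}C$ and $C_{gg}+R_g=\gamma_gD$, where $A=(\alpha_{gh})$, $C$ and $D$ are positive definite. The ratio $a=\alpha_{gg}/\gamma_g$ is the same for all $g$.
\end{Assum}

This is the setting of Corollaries 2 and 3 of Shaw and Goldstein (2017). The underlying canonical variable resolutions are the roots $\phi_1\geq\cdots\geq\phi_{v_0}$ of $\det(C-\phi D)=0$. Put
\[
e_t=(a\phi_t)^{-1}-1>0,\qquad r_t=e_{v_0}/e_t,\qquad r=(r_1,\ldots,r_{v_0}),
\]
so that $r_1\geq\cdots\geq r_{v_0}=1$. The number $r_t$ measures how much easier it is to learn about the $t$th canonical variable than about the last.

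\subsection{Tailored and general purpose designs}

Fix a target resolution $0<\rho<1$ and let $c=(1-\rho)/\rho$. As is usual in allocation theory, the $n_g$ may be any real numbers with $0\leq n_g\leq m_g$.

\begin{Def}\label{def:nu}
For a subspace $\mathcal{H}$ of $\mathbb{R}^{g_0v_0}$, let $\nu(\mathcal{H})$ be the infimum of $\sum_gn_g$ over designs with $Res_n(h)\geq\rho$ for every non-zero $h\in\mathcal{H}$. The $k$th tailored sample size and the general purpose sample size are
\[
\nu_k=\sup_{\dim\mathcal{H}\leq k}\nu(\mathcal{H}),\qquad\nu_*=\nu(\mathbb{R}^{g_0v_0}).
\]
When all groups are finite, the corresponding sampling fractions are $\theta_k=\nu_k/\sum_gm_g$ and $\theta_*=\nu_*/\sum_gm_g$.
\end{Def}

Thus $\nu_k$ is the budget to set aside if $k$ quantities will be named before the sample is allocated, and $\nu_1\leq\nu_2\leq\cdots\leq\nu_*$. Rounding each $n_g$ upwards cannot reduce a resolution, so insisting upon integers adds at most $g_0$ to any of these numbers.

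\subsection{Examination data example}

Shaw and Goldstein (2017) consider an examination with eight questions, in two sections, whose scripts are shared among three markers. Their specification satisfies Assumption \ref{as:two} with $a=1$ and $A=0.15I+0.85J$, where $J$ is the matrix of ones. The two smallest canonical variable resolutions are $\phi_7=0.1666$ and $\phi_8=0.1133$, and their matrices $C$ and $D$ give $e_7=5.0017$ and $e_8=7.8285$. The eighth canonical variable is almost proportional to the difference between the two section totals. The markers have $51$, $101$ and $203$ scripts. We shall ask how many scripts are needed to halve the variance of any combination of the $24$ mean marks, so that $\rho=1/2$.

\section{A common representation of the sample sizes \label{sec:rep}}

For $x\geq0$ and $0<m\leq\infty$ define
\begin{equation}\label{eq:psi}
\psi_m(x)=\inf_{0<n\leq m}\left\{n+x\left(\frac1n-\frac1m\right)\right\}
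=2\sqrt{x}-\frac{x}{m}+\frac{(\sqrt{x}-m)_+^2}{m}.
\end{equation}
This function is concave and non-decreasing, and it equals $m$ once $x\geq m^2$, which corresponds to a census of the group. We have $\psi_m(x)\leq\psi_\infty(x)=2\sqrt x$ and, for finite $m$, $\psi_m(m^2y)=m\psi_1(y)$. For a $g_0v_0\times g_0v_0$ matrix $X\succeq0$ with diagonal blocks $X_{gg}$, let
\[
x_g(X)=\tr(R_gX_{gg}),\qquad F(X)=\sum_g\psi_{m_g}(x_g(X))-c\tr(SX).
\]

\begin{Theo}\label{th:rep}
Under Assumption \ref{as:one}, for every $k\geq1$,
\[
\nu_k=\max\{F(X):X\succeq0,\ \operatorname{rank}(X)\leq k\},\qquad\nu_*=\max\{F(X):X\succeq0\}.
\]
\end{Theo}

Definition \ref{def:nu} involves nested optimisations over subspaces, designs, quantities and linear fits. Theorem \ref{th:rep} replaces them by one, in which the movement of the canonical directions appears only through the rank. Finding $\nu_*$ is a concave maximisation. The rank reduction argument of Barvinok (1995) and Pataki (1998) gives the following corollary.

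\begin{Cor}\label{cor:rank}
If $g_0<(k+1)(k+2)/2$ then $\nu_k=\nu_*$. In particular $\nu_1=\nu_*$ for one or two groups, and $\nu_2=\nu_*$ for up to five groups.
\end{Cor}

\section{Sampling from infinite populations \label{sec:inf}}
\subsection{The attainable ratios}

Fix $k$. Let $T,T_1,T_2,\ldots$ be independent, each distributed as $\chi^2_k/k$, and for $u\in[0,\infty)^{v_0}$ write $T(u)=\sum_tu_tT_t$. These are auxiliary variables, and we assume no distribution for the measurements. Define
\[
\ell_k=(E\sqrt T)^2=\frac2k\left\{\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}\right\}^2,\qquad
\ell_k(r)=\max_{u\geq0}\Big\{2E\sqrt{T(u)}-\sum_tr_tu_t\Big\}.
\]
Thus $\ell_1=2/\pi$ and $\ell_2=\pi/4$, and $\ell_k(r)=\ell_k$ when $v_0=1$.

\begin{Theo}\label{th:inf}
Suppose that every group is infinite. Under Assumption \ref{as:one}, $\nu_k>\ell_k\nu_*$. Under Assumption \ref{as:two}, with $\rho$, $C$, $D$ and $a$ fixed, the set of values taken by $\nu_k/\nu_*$ as $g_0$ and $A$ vary is the interval $(\ell_k(r),1]$.
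\end{Theo}

The new point here is the connection with sample sizes. If $A$ has unit diagonal, Theorem \ref{th:rep} can be rewritten as $c\nu_k=\max\sum_{g,h}(A^{-1})_{gh}y_g^Ty_h$, where each $y_g$ ranges over an ellipsoid whose squared semi-axes are the $e_t$, each repeated $k$ times. For a sphere this is the problem of Bri\"et et al.\ (2010), whose constant is $\ell_k$, and $\ell_k(r)$ is the version for an ellipsoid of the constant of Khot and Naor (2013). The next corollary shows which canonical variables affect the bound.

\begin{Cor}\label{cor:mult}
Let the smallest canonical variable resolution have multiplicity $\mu$, and put $j=k\mu$. Then $\ell_k(r)\geq\ell_j$, with equality if and only if $(j-1)r_t\geq j$ for every $t$ with $r_t>1$. In particular $\ell_1(r)>2/\pi$ whenever $v_0\geq2$.
\end{Cor}

A single quantity may involve a different comparison of the groups for each canonical variable. When several variables are equally hard to learn about, it therefore behaves like several quantities, and less is gained by tailoring the design to it.

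\subsection{Infinite populations in the examination data example}

If each marker's scripts are treated as an infinite population, the best general purpose design takes $52.2$ scripts from each, so that $\nu_*=156.6$. We find $\nu_1=140.1$, and $\nu_*/\nu_1$ is exactly $162/145$. A rank one maximiser of $F$ compares the markers with weights $(37,37,-71)$ on the eighth canonical variable. The calculations are at the end of the appendix. Hence a gap already appears with three groups, the fewest that Corollary \ref{cor:rank} allows.

\section{Sampling from finite populations \label{sec:fin}}
\subsection{Separable covariance matrices}

For $0<\theta<\rho$ define
\begin{equation}\label{eq:Lr}
q_t(\theta)=c+r_t\left(\frac1\theta-\frac1\rho\right),\qquad
L_k(\theta;r)=\max_{\omega\geq0}\Big\{E\psi_1(T(\omega))-\sum_tq_t(\theta)\omega_t\Big\}.
\end{equation}
This is a concave maximisation in $v_0$ variables. It involves the model only through the solution of the variable problem.

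\begin{Theo}\label{th:sep}
Fix $k$, $\rho$, $C$, $D$ and $a$. As $g_0$, $A$ and the finite group sizes vary over the models satisfying Assumptions \ref{as:one} and \ref{as:two}, the pairs $(\theta_k,\theta_*)$ which occur are exactly those with
\[
0<\theta_*<\rho,\qquad L_k(\theta_*;r)<\theta_k\leq\theta_*.
\]
Each such pair occurs in a model whose groups have a common size, which may be taken arbitrarily large, and for which a balanced design is an optimal general purpose design.
\end{Theo}

Thus the variable problem alone determines the worst that the group problems can do. Unequal group sizes and unequal sampling fractions, which complicate the canonical analysis, add nothing to the attainable region. Since the groups may be arbitrarily large, integer sample sizes do not permit a better boundary. The relationship with the infinite case is as follows.

\begin{Cor}\label{cor:slope}
We have $\ell_k(r)\theta\leq L_k(\theta;r)\leq\ell_k(r)\theta/(1-\theta/\rho)$. Hence $\nu_k>\ell_k(r)\nu_*$ for finite populations also, and the constant cannot be increased.
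\end{Cor}

\subsection{General co-exchangeable structures}

When $v_0=1$ the target $\rho$ cancels from (\ref{eq:Lr}), leaving
\[
L_k(\theta)=\max_{\omega\geq0}\{E\psi_1(\omega T)-\omega(\theta^{-1}-1)\},\qquad0<\theta<1.
\]
This curve is the boundary when no separability is assumed.

\begin{Theo}\label{th:gen}
Fix $k$, $\rho$ and $v_0$. Over all models with finite groups satisfying Assumption \ref{as:one}, the pairs $(\theta_k,\theta_*)$ which occur are exactly those with
\[
0<\theta_*<\rho,\qquad L_k(\theta_*)<\theta_k\leq\theta_*.
\]
Each such pair occurs in a model which also satisfies Assumption \ref{as:two}. In particular $\nu_k>\ell_k\nu_*$, and so $\nu_*<(\pi/2)\nu_1$.
\end{Theo}

The full separable class of Shaw and Goldstein (2017), in which $\alpha_{gg}/\gamma_g$ may vary with $g$, lies between the two classes in Theorem \ref{th:gen} and so has the same region. For a single quantity the boundary is explicit.

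\begin{Cor}\label{cor:curve}
Let $Z$ be standard normal and $b=\sqrt{2/\pi}$. The graph of $L_1$ is traced, for $0<\tau<\infty$, by
\[
\theta=\frac{1}{b\tau+P(|Z|>\tau)},\qquad L_1(\theta)=\frac{b(1-e^{-\tau^2/2})}{\tau}+P(|Z|>\tau).
\]
As $\theta\to0$, $L_1(\theta)=2\theta/\pi+O(e^{-\pi/(4\theta^2)})$.
\end{Cor}

Some values are given below. If every quantity can be resolved by sampling the fraction in the second row, then all can be resolved together by sampling less than the fraction in the third. No smaller fraction suffices in general, provided that $\rho$ exceeds the one shown.
\begin{center}
\begin{tabular}{l|cccccc}
$\tau$&4&3&2&1.5&1&0.5\\ \hline
$L_1(\theta)$&0.199&0.266&0.390&0.493&0.631&0.805\\
$\theta$&0.313&0.417&0.609&0.752&0.897&0.984\\
$\theta/L_1(\theta)$&1.571&1.571&1.560&1.525&1.421&1.223
\end{tabular}
\end{center}
The finite population correction to a canonical resolution is of first order in the sampling fraction (Shaw and Goldstein, 2012). By contrast, the correction to the factor $\pi/2$ vanishes to every order. It is still below one per cent when the general purpose design samples $60\%$ of the population.

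\subsection{Finite populations in the examination data example}

With the actual numbers of scripts, the design $(17.1,25.7,34.5)$ is an optimal general purpose design. We obtain $\nu_*=77.3$ and $\nu_1=76.5$. A rank one maximiser of $F$ again involves only the eighth canonical variable, now with weights $(15.5,23.2,-37.8)$. Recognising that the populations are finite halves the number of scripts required, and reduces the extra cost of a general purpose design from about $12\%$ to about $1\%$. So finiteness can matter greatly in a particular model, even at sampling fractions where it hardly alters the worst case.

\section{Concluding remarks}

Positive definiteness of $\Omega$ ensures that the finite groups could be extended to infinite ones with the same beliefs. Some such condition is essential. Take $v_0=1$, $R_g=1$, $m_g=m$ and $\Omega=-(1-\epsilon)I/m$, which is a coherent finite specification for $0<\epsilon<1$. The groups are uncorrelated, and sampling a fraction $f$ of one resolves a proportion $\epsilon/(\epsilon+1/f-1)$ of the variance of its mean. Hence $\theta_*=1/(1+c\epsilon)$, which tends to one as $\epsilon\to0$. On the other hand, a census of the $\lceil\rho g_0\rceil$ groups with the largest $h_g^2$ gives $Res_n(h)\geq\rho$. Thus $\theta_1\leq\lceil\rho g_0\rceil/g_0$, and no bound on $\nu_*/\nu_1$ holds uniformly in $\rho$.

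Two refinements remain open. For fixed $C$ and $D$ we have found the exact region only when $\alpha_{gg}/\gamma_g$ is constant; otherwise we have the bound of Theorem \ref{th:gen}. Our extremal models also use many groups, and the region for a fixed $g_0\geq3$ is not determined here. For one variable and infinite populations the latter question is that of finding the positive semidefinite Grothendieck constant of order $g_0$, which is $9/8$ when $g_0=3$; see Gupta et al.\ (2026).

\section*{Appendix}

\pf{Proof of Theorem \ref{th:rep}} The function $F$ is continuous and tends to $-\infty$ as $\tr X\to\infty$, so its maximum $F_k$ over matrices of rank at most $k$ is attained. As $F(X)>0$ for small $X\neq0$, we have $F_k>0$. The statement about $\nu_*$ is the case $k=g_0v_0$.

We first show that $\nu_k\leq F_k$. Let the columns of $H$ be a basis for $\mathcal{H}$, where $\dim\mathcal{H}\leq k$. For $0<n_g\leq m_g$ put $\Delta(n)=\oplus_g(n_g^{-1}-m_g^{-1})R_g$, so that $V(w,n)=w^T\{S+\Delta(n)\}w$. Suppose that
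\begin{equation}\label{eq:lmi}
H^T\{cS-\Delta(n)\}H\succeq0.
\end{equation}
Taking $w=\rho h$ in (\ref{eq:res}) gives $Res_n(h)\geq2\rho-\rho^2(1+c)=\rho$ for non-zero $h\in\mathcal{H}$. Thus $\nu(\mathcal{H})$ is at most the infimum of $\sum_gn_g$ subject to (\ref{eq:lmi}). The map $\Delta$ is convex with respect to $\succeq$ and can be made arbitrarily small, so this is a strictly feasible convex programme. Its value therefore equals that of its Lagrange dual (Boyd and Vandenberghe, 2004, Section 5.9), which by (\ref{eq:psi}) is
\[
\sup_{\Lambda\succeq0}\,\inf_n\Big[\sum_gn_g+\tr\{H\Lambda H^T(\Delta(n)-cS)\}\Big]=\sup_{\Lambda\succeq0}F(H\Lambda H^T)\leq F_k.
\]

For the reverse inequality let $N>\nu_k$, and let $\mathcal{N}$ be the set of designs with $\sum_gn_g\leq N$. For a matrix $W$ with columns $w_1,\ldots,w_k$ define
\[
\Psi(W)=\inf_{n\in\mathcal{N}}\sum_jV(w_j,n).
\]
Since $\Omega\succeq0$, $V$ is jointly convex in $(w,n)$. Hence $\Psi$ is convex. It is also finite, non-negative and homogeneous of degree two. Fix $W$ and write a subgradient of $\Psi$ at $W$ as $2SH$. Then $W$ maximises $2\tr(Y^TSH)-\Psi(Y)$ over $Y$. Considering $Y=sW$ shows that $\tr(W^TSH)=\Psi(W)$, so the maximum equals $\Psi(W)$.

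As $N>\nu_k$, some $n\in\mathcal{N}$ achieves resolution $\rho$ throughout the span of the columns $h_j$ of $H$. By (\ref{eq:res}),
\[
\Psi(W)\geq\sum_j\max_y\{2y^TSh_j-V(y,n)\}\geq\rho\tr(H^TSH).
\]
The Cauchy--Schwarz inequality now gives
\[
\Psi(W)^2=\{\tr(W^TSH)\}^2\leq\tr(W^TSW)\Psi(W)/\rho,
\]
so that $\Psi(W)\leq(1+c)\tr(W^TSW)$. Finally, (\ref{eq:psi}) shows that for every $n\in\mathcal{N}$
\[
F(WW^T)\leq N+\sum_jV(w_j,n)-(1+c)\tr(W^TSW).
\]
Taking the infimum over $n$ gives $F(WW^T)\leq N$. Hence $F_k\leq\nu_k$. \hfill$\Box$

\pf{Proof of Corollary \ref{cor:rank}} Let $WW^T$ be an unrestricted maximiser of $F$ of least rank $s$, where $W$ has $s$ columns. If $s(s+1)/2>g_0$, there is a non-zero symmetric $\Lambda$ with $x_g(W\Lambda W^T)=0$ for all $g$. On the interval where $I+\epsilon\Lambda\succeq0$, the function $F(W(I+\epsilon\Lambda)W^T)$ is affine in $\epsilon$ and has an interior maximum, so it is constant. A finite endpoint of the interval gives a maximiser of smaller rank, a contradiction. Hence $s(s+1)/2\leq g_0$, and so $s\leq k$. \hfill$\Box$

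\medskip
We prove Theorems \ref{th:inf}, \ref{th:sep} and \ref{th:gen} together, using three lemmas. Invertible linear changes of the variables within each group do not alter any $\nu_k$. Under Assumption \ref{as:two} we have $R_g=\alpha_{gg}(a^{-1}D-C)$. We may therefore diagonalise $C$ and $D$ simultaneously and rescale so that $R_g=I$, $A$ has unit diagonal and, ordering the coordinates by variable,
\begin{equation}\label{eq:normal}
S=\oplus_tS_t,\qquad S_t=e_t^{-1}A+M^{-1},\qquad M^{-1}=diag(m_1^{-1},\ldots,m_{g_0}^{-1}).
\end{equation}
For given $C$, $D$ and $a$, every positive definite $A$ with unit diagonal can arise. If $X_1,\ldots,X_{v_0}$ are the $g_0\times g_0$ diagonal blocks of $X$ in this ordering, then
\begin{equation}\label{eq:Fsep}
F(X)=\sum_g\psi_{m_g}\Big(\sum_t(X_t)_{gg}\Big)-c\sum_t\tr(S_tX_t).
\end{equation}
As $X$ ranges over the positive semidefinite matrices of rank at most $k$, so does each $X_t$, independently of the others.

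\begin{Lem}\label{lem:scale}
Let $X$ maximise $F$, with or without a bound on the rank, and put $n_g=\min(\sqrt{x_g(X)},m_g)$. Then
\[
c\tr(SX)=\sum_gn_g(1-n_g/m_g),\qquad F(X)=\sum_gn_g.
\]
\end{Lem}

\pf{Proof of Lemma \ref{lem:scale}} The function $s\mapsto F(s^2X)$ is differentiable for $s>0$ and is largest at $s=1$. The derivative of $\psi_{m_g}(s^2x_g)$ there is $2n_g(1-n_g/m_g)$, which gives the first identity. The second follows since $\psi_{m_g}(x_g)=2n_g-n_g^2/m_g$. \hfill$\Box$

\begin{Lem}\label{lem:lower}
For $u\geq0$ define
\[
G_m(n)=n\Big\{2E\sqrt{T(u)}-\sum_tr_tu_t\Big\}+\frac{n^2}{\rho m}\sum_t(r_t-1)u_t+\frac1mE\big(n\sqrt{T(u)}-m\big)_+^2,
\]
where the last two terms are zero if $m=\infty$. Under Assumption \ref{as:two} there are $0\leq n_g\leq m_g$, with $\sum_gn_g=\nu_*$, such that $\nu_k>\sum_gG_{m_g}(n_g)$ for every $u$. Under Assumption \ref{as:one} alone the same holds if $G_m$ is defined with a single index $t$ and $r_t=1$.
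\end{Lem}

\pf{Proof of Lemma \ref{lem:lower}} By (\ref{eq:psi}) and $ET(u)=\sum_tu_t$,
\begin{equation}\label{eq:G}
G_m(n)=E\psi_m(n^2T(u))-\sum_tu_t\left\{r_tn-\left(1+\frac{r_t-1}{\rho}\right)\frac{n^2}{m}\right\}.
\end{equation}
In each case we take an unrestricted maximiser $X$ of $F$, write $x_g=x_g(X)$, and define $n_g$ as in Lemma \ref{lem:scale}. Then $\sum_gn_g=\nu_*$ and $x_g\geq n_g^2$. We construct a random $X'$ of rank at most $k$ with $EF(X')\geq\sum_gG_{m_g}(n_g)$.

Under Assumption \ref{as:one}, let $X'=(u/k)\sum_{j=1}^k\xi_j\xi_j^T$, where the $\xi_j$ are independent $N(0,X)$. Then $x_g(X')$ is distributed as $u\sum_i\lambda_iT_i$, where the $\lambda_i\geq0$ are the eigenvalues of $R_g^{1/2}X_{gg}R_g^{1/2}$ and sum to $x_g$. This is a convex combination of the variables $ux_gT_i$. By concavity and monotonicity,
\[
E\psi_{m_g}(x_g(X'))\geq E\psi_{m_g}(ux_gT)\geq E\psi_{m_g}(un_g^2T).
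\]
Also $cE\tr(SX')=u\sum_gn_g(1-n_g/m_g)$ by Lemma \ref{lem:scale}. Comparison with (\ref{eq:G}) gives the required bound.

Under Assumption \ref{as:two}, we have $S_t\succeq S_{v_0}$. Moving all of the blocks $X_t$ into the last one therefore does not reduce (\ref{eq:Fsep}), so we may choose $X$ to vanish outside $X_{v_0}$. Since $S_t=r_tS_{v_0}-(r_t-1)M^{-1}$, Lemma \ref{lem:scale} gives
\begin{align*}
c\tr(S_tX_{v_0})&=r_t\sum_gn_g\left(1-\frac{n_g}{m_g}\right)-c(r_t-1)\sum_g\frac{x_g}{m_g}\\
&\leq\sum_g\left\{r_tn_g-\left(1+\frac{r_t-1}{\rho}\right)\frac{n_g^2}{m_g}\right\}.
\end{align*}
Let $X'=\sum_{j=1}^kw_jw_j^T$, where the $t$th block of $w_j$ is $(u_t/k)^{1/2}\xi_{tj}$ and the $\xi_{tj}$ are independent $N(0,X_{v_0})$. Then $x_g(X')$ is distributed as $x_gT(u)\geq n_g^2T(u)$, and $E\tr(SX')=\sum_tu_t\tr(S_tX_{v_0})$. Again (\ref{eq:G}) gives the required bound.

In both cases $F(X')\leq\nu_k$ by Theorem \ref{th:rep}. The inequality is strict with positive probability, because $F(0)=0<\nu_k$ and $X'$ has positive probability of lying in any neighbourhood of zero. Hence $\nu_k>EF(X')$. \hfill$\Box$

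\begin{Lem}\label{lem:upper}
Fix $k$, $\rho$, $C$, $D$ and $a$.

1. If $0<\theta<\rho$ and $L_k(\theta;r)<\theta'\leq\theta$ then, for all sufficiently large $m$, some model satisfying Assumption \ref{as:two} with every $m_g=m$ has $(\theta_k,\theta_*)=(\theta',\theta)$. The design $n_g=\theta m$ achieves resolution $\rho$ for all quantities in this model.

2. If $\ell_k(r)<\theta'\leq1$, some model satisfying Assumption \ref{as:two} with infinite groups has $\nu_k/\nu_*=\theta'$.
\end{Lem}

\pf{Proof of Lemma \ref{lem:upper}} We treat both parts at once, with the following notation. In the second part we set $\theta=1$, and $m$ is merely a large scale parameter.
\begin{center}
\begin{tabular}{l|ccccc}
&$\psi$&$\iota$&$c\beta$&$q_t$&$L$\\ \hline
Part 1&$\psi_1$&1&$1/\theta-1/\rho$&$q_t(\theta)$&$L_k(\theta;r)$\\
Part 2&$\psi_\infty$&0&1&$r_t$&$\ell_k(r)$
\end{tabular}
\end{center}
In either case $q_t=c(\iota+r_t\beta)$ and $L=\max_\omega\{E\psi(T(\omega))-\sum_tq_t\omega_t\}\geq0$. Put $q=q_{v_0}=\min_tq_t>0$. The maximum of $\psi(y)-qy$ is $\theta$, attained at $y=\theta^2$. The map $y\mapsto\psi(|y|^2)$ on Euclidean space has Lipschitz constant $2$.

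\textit{The model.} Let $d\geq2$ and $\delta>0$, and let $\zeta$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb{R}^d$. Choose points $z_1,\ldots,z_{g_0}$ on this sphere, with repeats allowed, so that a point $z$ drawn uniformly from the list can be coupled to $\zeta$ with $E|z-\zeta|\leq\delta$. A large random sample will do. Replacing each point by its images under all signed permutations of the coordinates preserves this property. It also ensures that
\[
\sum_gz_g=0,\qquad\sum_gz_gz_g^T=g_0I,\qquad g_0\geq2d.
\]
Thus $P=(z_g^Tz_h/g_0)$, $P_0=J/g_0$ and $P_1=I-P-P_0$ are mutually orthogonal non-zero projections, each with constant diagonal, and $P$ has rank $d$.

Let $m\geq\beta e_{v_0}$ and define $\beta'$ by $\beta d+\beta'(g_0-d)=g_0m/e_{v_0}$, so that $\beta'\geq m/e_{v_0}\geq\beta$. For $\beta\leq\beta_0\leq\beta'$ put
\[
K=\beta P+\beta_0P_0+\beta_1P_1,\qquad A=(e_{v_0}/m)K,
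\]
where $\beta_1\geq\beta'$ is chosen to make $\tr A=g_0$. Then $A$ is positive definite with unit diagonal. Let $Q_t=cmS_t=c(\iota I+r_tK)$. Writing $X_t=m^2Y_t$ in (\ref{eq:Fsep}) gives
\begin{equation}\label{eq:FY}
\frac{F(X)}{g_0m}=\frac1{g_0}\sum_g\psi\Big(\sum_t(Y_t)_{gg}\Big)-\frac1{g_0}\sum_t\tr(Q_tY_t).
\end{equation}
Since $Q_t\succeq qI$, this is at most $\theta$. It equals $\theta$ when $Y_{v_0}=\theta^2g_0P/d$ and the other blocks vanish. So $\nu_*=g_0m\theta$ for every $\beta_0$. The design $n_g=\theta m$ has $\Delta(n)=qI/m$, and so satisfies (\ref{eq:lmi}) with $H=I$. If $\beta_0=\beta$, the value $\theta$ is also attained by the rank one matrix $Y_{v_0}=\theta^2J$, so that $\nu_k=\nu_*$.

\textit{The case $\beta_0=\beta'$.} Here $Q_t$ has eigenvalue $q_t$ on the range of $P$, and eigenvalue at least $c\beta'$ on its orthogonal complement. Let $Y_t=\sum_{j=1}^ky_{tj}y_{tj}^T$, and write the $g$th entry of $Py_{tj}$ as $b_{tj}^Tz_g$. Let $B$ be the $kv_0\times d$ matrix with rows $b_{tj}^T$, let $\|B\|$ be its Frobenius norm, and put
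\[
\omega_t=\sum_j|b_{tj}|^2,\qquad\sigma^2=g_0^{-1}\sum_{t,j}|(I-P)y_{tj}|^2.
\]
By the Lipschitz property and the Cauchy--Schwarz inequality, (\ref{eq:FY}) is at most
\begin{equation}\label{eq:split}
\Big\{E\psi(|Bz|^2)-\sum_tq_t\omega_t\Big\}+\{2\sigma-c\beta'\sigma^2\}.
\end{equation}
The second bracket is at most $1/(c\beta')$. The first is at most $2\|B\|-q\|B\|^2$, and so is negative unless $\|B\|\leq2/q$.

Let $\xi\sim N(0,I_d)$. We may write $\xi=s\zeta$, where $s\geq0$ is independent of $\zeta$ and $s^2\sim\chi^2_d/d$. Then $E|s-1|\leq E|s^2-1|\leq\sqrt{2/d}$ and $E|B\zeta|\leq\|B\|$. Two uses of the Lipschitz property give
\[
E\psi(|Bz|^2)\leq E\psi(|B\xi|^2)+2(\delta+\sqrt{2/d})\|B\|.
\]
For a $kv_0\times kv_0$ matrix $\Lambda\succeq0$ let $\Theta(\Lambda)=E\psi(\varepsilon^T\Lambda\varepsilon)$, where $\varepsilon\sim N(0,I_{kv_0})$. As $B^TB$ and $BB^T$ have the same non-zero eigenvalues, $E\psi(|B\xi|^2)=\Theta(BB^T)$. The function $\Theta$ is concave and invariant under orthogonal conjugation. Average $BB^T$ over sign changes of the coordinates, and over permutations of the $k$ coordinates belonging to each $t$. The result is $\oplus_t(\omega_t/k)I_k$, and so $\Theta(BB^T)\leq E\psi(T(\omega))$. Substituting in (\ref{eq:split}) and using Theorem \ref{th:rep},
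\[
\frac{\nu_k}{g_0m}\leq L+\frac{4(\delta+\sqrt{2/d})}{q}+\frac{e_{v_0}}{cm}.
\]
With $d$ large and $\delta$ small, this is less than $\theta'$ for all large $m$.

\textit{Intermediate values.} Expression (\ref{eq:FY}) is negative unless $\sum_t\tr Y_t\leq4g_0/q^2$, so its maximum may be taken over a compact set which does not depend upon $\beta_0$. Hence $\nu_k/(g_0m)$ is continuous in $\beta_0$. It equals $\theta$ at $\beta_0=\beta$ and is less than $\theta'$ at $\beta_0=\beta'$, so it takes the value $\theta'$. \hfill$\Box$

\pf{Proof of Theorem \ref{th:inf}} For infinite groups Lemma \ref{lem:lower} states that $\nu_k>\nu_*\{2E\sqrt{T(u)}-\sum_tr_tu_t\}$. The maximum over $u$ is attained, and this gives both strict lower bounds. The second part of Lemma \ref{lem:upper} gives the converse. \hfill$\Box$

\pf{Proof of Theorem \ref{th:sep}} We have $\theta_*>0$ by Theorem \ref{th:rep}. The design $n_g=\rho m_g$ has $cS-\Delta(n)=c\Omega$, which is positive definite. So (\ref{eq:lmi}) holds with $H=I$ for a slightly smaller design, and $\theta_*<\rho$.

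Let $p_g=m_g/\sum_hm_h$. In Lemma \ref{lem:lower} we have $G_m(n)=mG_1(n/m)$, and each of the three terms defining $G_1$ is convex. Jensen's inequality gives
\[
\theta_k>\sum_gp_gG_1(n_g/m_g)\geq G_1(\theta_*).
\]
By (\ref{eq:G}), with $\omega=\theta^2u$,
\begin{equation}\label{eq:GL}
G_1(\theta)=E\psi_1(T(\omega))-\sum_tq_t(\theta)\omega_t.
\end{equation}
The maximum in (\ref{eq:Lr}) is attained, since $\psi_1\leq1$ and $q_t(\theta)>0$. Choosing the corresponding $u$ gives $\theta_k>L_k(\theta_*;r)$. The first part of Lemma \ref{lem:upper} gives the converse. \hfill$\Box$

\pf{Proof of Corollary \ref{cor:slope}} For the lower bound, use (\ref{eq:GL}) and discard the last two terms in the definition of $G_1$, which are non-negative. For the upper bound, substitute $\psi_1(x)\leq2\sqrt x$ and $q_t(\theta)\geq r_t(1/\theta-1/\rho)$ in (\ref{eq:Lr}) and rescale $\omega$. The final statement follows from Theorem \ref{th:sep} on letting $\theta\to0$. \hfill$\Box$

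\pf{Proof of Theorem \ref{th:gen}} The necessity of the inequalities follows exactly as for Theorem \ref{th:sep}, using the version of Lemma \ref{lem:lower} for Assumption \ref{as:one}. For the converse, $\psi_1$ is concave and vanishes at zero, so $\psi_1(x+y)\leq\psi_1(x)+2\sqrt y$. As $2\sqrt\omega-q\omega\leq1/q$, it follows that
\[
L_k(\theta;r)\leq L_k(\theta)+\sum_{t<v_0}1/q_t(\theta).
\]
Take $a=1$, $C=I$ and $D=diag(1+e_1,\ldots,1+e_{v_0})$. By making $r_t$ large for all $t<v_0$ we make the last sum as small as we please, and Theorem \ref{th:sep} then supplies the required model. Finally, $L_k(\theta)\geq\ell_k\theta$ is Corollary \ref{cor:slope} with $v_0=1$. \hfill$\Box$

\pf{Proof of Corollary \ref{cor:mult}} The function maximised in the definition of $\ell_k(r)$ is concave, and is symmetric in the $\mu$ coordinates with $r_t=1$. If the other coordinates are held at zero, its maximum is therefore attained with these $\mu$ coordinates equal. Their best common value is $\ell_j/\mu$, and the maximum is $\ell_j$. This point is a global maximum if and only if the right derivative in each of the other coordinates is non-positive. Let $T'\sim\chi^2_j/j$. By monotone convergence and independence, that derivative is
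\[
\frac{E(T'^{-1/2})}{E(T'^{1/2})}-r_t=\frac{j}{j-1}-r_t,
\]
which is $+\infty$ when $j=1$. \hfill$\Box$

\pf{Proof of Corollary \ref{cor:curve}} Put $q=1/\theta-1$. Since $\psi_1(y^2)=1-(1-y)_+^2$ for $y\geq0$, $L_1(\theta)$ is the maximum over $s\geq0$ of the concave function $1-E(1-s|Z|)_+^2-qs^2$. Its derivative vanishes at $s=1/\tau$ when
\[
q=E\{|Z|(\tau-|Z|)_+\}=b\tau-P(|Z|\leq\tau).
\]
The right side increases from $0$ to $\infty$ with $\tau$, which gives the formula for $\theta$. Substituting for $q$, the maximum is $1-E(1-s|Z|)_+=E\min(|Z|/\tau,1)$, which is the formula for $L_1$. As $\tau\to\infty$ we have $L_1(\theta)=b/\tau+O(e^{-\tau^2/2})$ and $1/\theta=b\tau+O(e^{-\tau^2/2})$. Hence $L_1(\theta)=b^2\theta+O(e^{-\tau^2/2})$ and $\tau^2/2=\pi/(4\theta^2)+o(1)$. \hfill$\Box$

\pf{Calculations for the examination data example} Here $c=1$, and we use the coordinates of (\ref{eq:normal}). Define $\kappa_{gt}=(0.15/e_t+2/m_g)^{-1}$, which increases with $t$, and $\eta_t=(e_t/0.85+\sum_g\kappa_{gt})^{-1}$. Then
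\[
K_t=(S_t+M^{-1})^{-1}=diag(\kappa_t)-\eta_t\kappa_t\kappa_t^T.
\]
Let $F_0$ be obtained from $F$ by dropping the last term of (\ref{eq:psi}). Thus $F_0\leq F$, with equality when all $x_g\leq m_g^2$. Using $|y|=\max_{|u|\leq1}u^Ty$ and completing the square, the maximum of $F_0$ over rank at most $k$ is that of $\sum_t\tr(U_t^TK_tU_t)$. Here the $U_t$ are $3\times k$ matrices whose $g$th rows have total squared length at most one, for each $g$. A maximiser $WW^T$ of $F_0$ is obtained by taking $K_tU_t$ as the $t$th block of $W$.

In both versions of the example the $\kappa_{g8}$, given below, are the sides of a triangle. So for $k=2$ we can choose $U_8$ with unit rows and $\kappa_8^TU_8=0$, which shows that $\nu_*\geq\sum_g\kappa_{g8}$. The design $n=\kappa_8$ satisfies (\ref{eq:lmi}) with $H=I$, so equality holds.

For $k=1$ write $u=U_8\in[-1,1]^3$. As $diag(\kappa_7)\succeq K_t$ for $t\leq7$,
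\begin{equation}\label{eq:loss}
\nu_*-\sum_tU_t^TK_tU_t\geq\sum_g(\kappa_{g8}-\kappa_{g7})(1-u_g^2)+\eta_8(\kappa_8^Tu)^2,
\end{equation}
with equality at the vertices of the cube.

For infinite groups, $\kappa_{g8}=52.19$, $\kappa_{g7}=33.34$ and $\eta_8\kappa_{g8}^2=17\kappa_{g8}/54=16.43$. The last of these is less than $\kappa_{g8}-\kappa_{g7}$, so the right side of (\ref{eq:loss}) is concave in each $u_g$. It is therefore least at a vertex, namely $u=(1,1,-1)$. This gives $\nu_1=(3-17/54)\kappa_{g8}=145\nu_*/162$.

For the finite groups, $\kappa_8=(17.13,25.67,34.47)$, $\kappa_7=(14.45,20.08,25.10)$ and $1/\eta_8=86.47$. The least value of $|\kappa_8^Tu|$ at a vertex is $d_0=8.33$, at $u=(1,1,-1)$, where (\ref{eq:loss}) equals $\eta_8d_0^2=0.80$. If some $|u_g|\leq1/2$, the sum on the right of (\ref{eq:loss}) exceeds $2$. Otherwise put $s=\sum_g\kappa_{g8}(1-|u_g|)$. Since $\kappa_{g8}-\kappa_{g7}\geq0.15\kappa_{g8}$ and $2\eta_8d_0<0.2$, the right side of (\ref{eq:loss}) is at least
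\[
0.225s+\eta_8(d_0-s)_+^2\geq\eta_8d_0^2.
\]
So the rank one maximum of $F_0$ is $77.26-0.80=76.46$. Finally, Lemma \ref{lem:scale} shows that a rank one maximiser of $F$ has $(0.15/e_8+1/m_g)x_g\leq\tr(SX)\leq\nu_*$. This forces $x_g<m_g^2$ for each $g$. Hence $F=F_0$ there, and $\nu_1=76.46$. \hfill$\Box$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. \textit{SIAM J. Comput.} \textbf{35}, 787--803.

Barvinok, A. I. (1995). Problems of distance geometry and convex properties of quadratic maps. \textit{Discrete Comput. Geom.} \textbf{13}, 189--202.

Bethel, J. (1989). Sample allocation in multivariate surveys. \textit{Survey Methodology} \textbf{15}, 47--57.

Boyd, S. and Vandenberghe, L. (2004). \textit{Convex Optimization}. Cambridge University Press.

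Bri\"et, J., de Oliveira Filho, F. M. and Vallentin, F. (2010). The positive semidefinite Grothendieck problem with rank constraint. In \textit{Proc. ICALP 2010}. arXiv:0910.5765.

d'Aspremont, A., Bach, F. and El Ghaoui, L. (2014). Approximation bounds for sparse principal component analysis. \textit{Math. Program.} \textbf{148}, 89--110.

Dette, H. and Studden, W. J. (1993). Geometry of $E$-optimality. \textit{Ann. Statist.} \textbf{21}, 416--433.

Ericson, W. A. (1965). Optimum stratified sampling using prior information. \textit{J. Amer. Statist. Assoc.} \textbf{60}, 750--771.

Goldstein, M. (1986). Exchangeable belief structures. \textit{J. Amer. Statist. Assoc.} \textbf{81}, 971--976.

Goldstein, M. and Wooff, D. A. (1998). Adjusting exchangeable beliefs. \textit{Biometrika} \textbf{85}, 39--54.

Goldstein, M. and Wooff, D. A. (2007). \textit{Bayes Linear Statistics: Theory and Methods}. Wiley.

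Grothendieck, A. (1953). R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques. \textit{Bol. Soc. Mat. S\~ao Paulo} \textbf{8}, 1--79.

Gupta, R., Mal, A., Misra, G. and Ray, S. K. (2026). Extreme points, positive Grothendieck constants and tensor norms. arXiv:2607.08441.

Khot, S. and Naor, A. (2013). Sharp kernel clustering algorithms and their associated Grothendieck inequalities. \textit{Random Structures Algorithms} \textbf{42}, 269--300.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \textit{Optim. Methods Softw.} \textbf{9}, 141--160.

Neyman, J. (1934). On the two different aspects of the representative method. \textit{J. Roy. Statist. Soc.} \textbf{97}, 558--625.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \textit{Math. Oper. Res.} \textbf{23}, 339--358.

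Pisier, G. (2012). Grothendieck's theorem, past and present. \textit{Bull. Amer. Math. Soc.} \textbf{49}, 237--323.

Rietz, R. E. (1974). A proof of the Grothendieck inequality. \textit{Israel J. Math.} \textbf{19}, 271--276.

Shaw, S. C. and Goldstein, M. (1999). Simplifying complex designs: Bayes linear experimental design for grouped multivariate exchangeable systems. In \textit{Bayesian Statistics 6}. Oxford University Press.

Shaw, S. C. and Goldstein, M. (2012). Finite population corrections for multivariate Bayes sampling. \textit{J. Statist. Plann. Inference} \textbf{142}.

Shaw, S. C. and Goldstein, M. (2017). Bayesian analysis of finite population sampling in multivariate co-exchangeable structures with separable covariance matrices. arXiv:1711.10982.

Tam, S.-M. (2026). More with less: Bethel allocation and precision-preserving sample size reduction via hierarchical Bayes modelling. arXiv:2603.17663.

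\endgroup
\end{document}
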